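\documentclass[journal, a4paper, technote]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Uniform McMillan Inequality\\ for Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes that are only required to distinguish the sequences which a given first order Markov source can emit. Dalai and Leonardi showed that the Kraft sum $K_n$ of the sequences of $n$ symbols then grows at most linearly in $n$, and deduced a spectral form of McMillan's theorem. We prove that, for every source with $m$ symbols, every such $D$-ary code with distinct codewords satisfies
\begin{equation*}
K_n\leq \lambda\min\{n,\,4000\lambda\},\qquad \lambda=\lceil\log_D(m+1)\rceil .
\end{equation*}
The earlier bound independent of $n$ requires irreducibility and is exponential in $m$. Among sources with arbitrary initial distribution, our bound is optimal up to a constant factor for all $n\geq2$ and all large $m$. For stationary sources we show that the order $(\log m)^{3/2}$ can be reached, which leaves a gap. We also prove that the existence of a uniquely decodable code with prescribed lengths, given in unary, is an NP-complete problem, even for stationary ergodic sources and two lengths. Thus, unless $\mathrm{P}=\mathrm{NP}$, no necessary and sufficient condition on the lengths can be checked in polynomial time.
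\end{abstract}

\section{Introduction}

The lengths available to a lossless code have been understood since the work of Kraft \cite{kraft} and McMillan \cite{mcmillan}. There is a $D$-ary code with lengths $l_1,\ldots,l_m$ in which all concatenations of codewords are different if and only if
\begin{equation*}
S=\sum_{i=1}^m D^{-l_i}
\end{equation*}
is at most $1$. Karush \cite{karush} found a short proof of necessity: counting strings gives $S^n\leq n\,l_{\max}$ for all $n$, where $l_{\max}$ is the largest length, and this forces $S\leq1$.

Dalai and Leonardi \cite{DL05,DL08} observed that a Markov source with forbidden transitions asks less of a code, since only the sequences that can occur have to be told apart. In that case $S$ may exceed $1$, and the expected length of the encoding of $n$ symbols may stay below their entropy for every $n$ (see \cite{dellafiore} for a recent study of their example). The role of $S^n$ is taken by the \emph{Kraft sum}
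\begin{equation}\label{eq:Kn}
K_n=\sum_{x_1,\ldots,x_n}D^{-l_{x_1}-\cdots-l_{x_n}},
\end{equation}
which runs over the sequences that the source can produce. They proved $K_n\leq n\,l_{\max}$ and concluded that a matrix $\mathbf{Q}$, built from the lengths and the allowed transitions, has spectral radius $\rho(\mathbf{Q})\leq1$. They also noted that this condition is not sufficient, and left open the search for an exact one \cite[Remark~2]{DL08}.

The spectral radius controls only the exponential growth rate of $K_n$. Merhav \cite{merhav}, refining an inequality of Ziv and Lempel \cite{ziv-lempel} for finite state encoders, recently showed that Kraft sums stay bounded in the irreducible case. His argument bounds the row sums of $\mathbf{Q}^n$ by $mD^{(m-1)l_{\max}}$. This is the only explicit bound independent of $n$ that we know of.

In this paper we prove that, for every Markov source and every uniquely decodable code with distinct codewords,
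\begin{equation}\label{eq:intro}
K_n\leq 4000\,\lceil\log_D(m+1)\rceil^2\qquad\text{for all }n,
\end{equation}
and that the same bound holds for the row sums of $\mathbf{Q}^n$. The order $(\log m)^2$ is the right one when the initial distribution is arbitrary. For stationary sources, we place the best exponent between $3/2$ and $2$. We also show that an exact condition on the lengths cannot be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Section \ref{sec:example} presents a code with large Kraft sums. Section \ref{sec:main} contains the proof of \eqref{eq:intro}, lower bounds for irreducible and for stationary sources, and the complexity result. Section \ref{sec:remarks} collects some consequences and comments.

\section{An Instructive Example}
\label{sec:example}

If all the $D$-ary words of some length are used as codewords, they contribute exactly $1$ to a Kraft sum, and their digits give no hint of where they begin or end. A decoder can still find the boundaries if the total length of the message reveals them.

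Let a \emph{length graph} be a finite directed graph whose vertices are distinct positive integers, some of them marked as initial, with two properties. Every vertex can be reached from an initial one, and different walks starting at initial vertices have different sums of vertices. In what follows, all walks start at an initial vertex. Fix a prime $B\geq13$ and a block length $n\geq2$, and put
\begin{equation*}
p=\min\{n-1,\,(B-1)/2\}.
\end{equation*}

\vspace{0.2cm}
\noindent\textbf{A ladder of lengths}

Suppose first that $n=p+1$. For $1\leq j\leq p$ and $0\leq u<B$, take the vertices
\begin{align*}
s_1&=3(B+1)+1, & s_j&=3(B+2j-1)\quad(j\geq2),\\
f_j&=s_j+3B, & t_u&=3(3B+u)+1.
\end{align*}
They are distinct and lie between $3B$ and $12B$. The initial vertices are $s_1$ and $f_1$. The arcs are $f_j\to f_{j+1}$, $f_j\to s_{j+1}$ and $s_j\to s_{j+1}$ for $j<p$, together with $f_p\to t_u$ and $s_p\to t_u$ for all $u$.

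A walk with $j\leq p$ vertices is determined by $j$ and by the number $k$ of its vertices of type $f$. Its sum is
\begin{equation*}
1+3\big((j+k)B+j^2\big).
\end{equation*}
This number determines $j^2$ modulo $B$, hence $j$ because $2p<B$, and then $k$. A walk ending at $t_u$ has sum
\begin{equation*}
2+3\big((p+k+3)B+p^2+u\big),
\end{equation*}
which determines $k$ and $u$. The two kinds of sums differ modulo $3$. So we have a length graph, in which $(p+1)B$ walks have $n$ vertices and end at some $t_u$.

\vspace{0.2cm}
\noindent\textbf{Longer blocks}

If $n>p+1$, we put a cycle in front of the ladder. Its vertices are $c_i=3(4B+i)$, $0\leq i<B$, with arcs $c_i\to c_{(i+1)\bmod B}$, $c_0\to s_1$ and $c_0\to f_1$. The only initial vertex is now on the cycle, and is chosen so that $c_0$ is the $(n-p-1)$-th vertex of the walk around the cycle.

The walks that stay on the cycle extend one another, so their sums are distinct multiples of $3$. Any other walk has sum $T_0+aT+g$. Here $T_0$ is the sum up to the first visit to $c_0$, $a$ is the number of further turns, $T\geq12B^2$ is the sum of the cycle, and $g$ is the sum of a walk of the ladder. This total is not a multiple of $3$, and it determines $a$ and $g$ because $0<g<12B(p+1)\leq T$. Again we have a length graph in which $(p+1)B$ walks have $n$ vertices and end at some $t_u$.

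\vspace{0.2cm}
\noindent\textbf{The source and its code}

Replace each vertex $\ell$ by one source symbol for every $D$-ary word of length $\ell$, and use that word as its codeword. For the vertices $t_u$, keep only the words whose last digit is not $0$. Allow all the transitions that correspond to arcs, and let the source start with any symbol of an initial vertex. Finally, add a symbol $\star$ with codeword $000$, which follows the symbols of the $t_u$ and itself.

The length of an encoding is $2$ modulo $3$ exactly when the source has reached some $t_u$. In that case the trailing zeros are the stars, and the decoder removes them. The length of what remains identifies the walk, hence the boundaries of the codewords, hence the symbols. Every sequence of the source is thus decodable.

Each of the $(p+1)B$ walks counted above contributes $1-1/D\geq1/2$ to \eqref{eq:Kn}. Therefore
\begin{equation}\label{eq:example}
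K_n\geq\frac{(p+1)B}{2}\geq\frac B4\min\{n,B\},
\end{equation}
although all the codewords are shorter than $15B$. The lower bound \eqref{eq:example} stops growing when $n$ is comparable to the codeword lengths. We shall see that this saturation is unavoidable.

\section{Kraft sums for constrained sources}
\label{sec:main}

\subsection{Definitions and known bounds}

Let $X$ be a first order Markov source with alphabet $\mathcal{X}=\{1,\ldots,m\}$ and transition matrix $\mathbf{P}$, and let $\mathcal{I}$ be the set of possible values of $X_1$. A sequence $x_1\cdots x_n$, $n\geq1$, is \emph{producible} if $x_1\in\mathcal{I}$ and all its transitions have positive probability. Symbols that occur in no producible sequence are discarded.

A code assigns to each symbol $i$ a $D$-ary word of length $l_i\geq1$, where $D\geq2$. A sequence $x$ is encoded by concatenation, and $l(x)$ is the length of its encoding. The code is \emph{nonsingular} if its $m$ codewords are distinct.

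\begin{definition}[after \cite{DL08}]
A code is \emph{uniquely decodable for $X$} if the encoding map is injective on the set of all producible sequences.
\end{definition}

In \cite{DL08} a sequence may begin with any symbol. This is the case $\mathcal{I}=\mathcal{X}$, which includes all stationary sources, and in it unique decodability implies nonsingularity. We allow any $\mathcal{I}$, so that our upper bounds hold under a weaker hypothesis. Put $a_i=D^{-l_i}$, $S=\sum_i a_i$, and
\begin{equation*}
\mathbf{Q}_{ij}=\begin{cases}a_j&\text{if }P_{ij}>0,\\0&\text{otherwise.}\end{cases}
\end{equation*}
If $\mathbf{1}$ is the all-one vector, then $K_n=\sum_{i\in\mathcal{I}}a_i(\mathbf{Q}^{n-1}\mathbf{1})_i$. From now on we write
\begin{equation*}
\lambda=\min\big\{l_{\max},\ \lceil\log_D(m+1)\rceil\big\}.
\end{equation*}

The bounds that are linear in $n$ come from counting strings, either by length as in \cite{karush,DL08} or by number as in \cite{ziv-lempel}. We need this argument for several block lengths at once.

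\begin{lem}\label{lem:count}
Let $Y$ be a set of sequences, each having between $1$ and $N$ symbols, whose encodings are distinct. Then $\sum_{x\in Y}D^{-l(x)}\leq N\lambda$.
\end{lem}
\begin{IEEEproof}
Distinct strings of one length contribute at most $1$, so the sum is at most $Nl_{\max}$. Next, let $\kappa=\lceil\log_D(m+1)\rceil$. Replacing the encodings by the $|Y|$ shortest nonempty strings cannot decrease the sum. Since $|Y|\leq(m+1)^N\leq D^{N\kappa}$, those strings have length at most $N\kappa$, and the sum is at most $N\kappa$.
\end{IEEEproof}

In particular, $S\leq\lambda$ for a nonsingular code. In the opposite direction, Section \ref{sec:example} proves the following.

\begin{lem}\label{lem:lower}
For every prime $B\geq13$ and every $n\geq2$, there are a Markov source and a nonsingular code, uniquely decodable for it, with $l_{\max}<15B$ and $K_n\geq\frac B4\min\{n,B\}$.
\end{lem}

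\subsection{A uniform form of McMillan's theorem}

The result to be strengthened is the following.

\begin{thm}[Dalai and Leonardi, \cite{DL08}]\label{thm:DL}
If $\mathcal{I}=\mathcal{X}$ and the code is uniquely decodable for $X$, then $\rho(\mathbf{Q})\leq1$.
\end{thm}

Our main theorem bounds all the powers of $\mathbf{Q}$.

\begin{thm}\label{thm:main}
Let the code be uniquely decodable for the Markov source $X$. Then, for every $n\geq1$, the Kraft sum $K_n$ and all the row sums of $\mathbf{Q}^n$ are at most
\begin{equation*}
\lambda\min\{n,\,4000\,S\}.
\end{equation*}
If the code is nonsingular, and in particular if $\mathcal{I}=\mathcal{X}$, they are at most $\lambda\min\{n,\,4000\,\lambda\}$.
\end{thm}

Lemma \ref{lem:count} says that the \emph{average} of $K_1,\ldots,K_N$ is at most $\lambda$, and we have to exclude tall isolated peaks. We use the contour argument of LeVeque and Trefethen \cite{leveque} for the Kreiss matrix theorem, which rests on the next lemma. A rational function has \emph{degree at most $d$} if it is a quotient of two polynomials of degree at most $d$.

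\begin{lem}[Spijker, \cite{spijker}]\label{lem:spijker}
If $R$ is a rational function of degree at most $d$ with no pole on the circle $|z|=x$, then
\begin{equation*}
\oint_{|z|=x}|R'(z)|\,|dz|\leq2\pi d\max_{|z|=x}|R(z)|.
\end{equation*}
\end{lem}

The generating function of the $K_n$ has degree at most $m$, and a direct use of Lemma \ref{lem:spijker} gives only $K_n=O(m\lambda)$. We shall replace $m$ by $S$ in two steps. First, $\mathbf{Q}$ is similar to a matrix whose squared Frobenius norm is at most $2S$. Second, the generating function of such a matrix is close to a rational function of degree $O(S)$. Measuring a resolvent by its growth as a meromorphic function, in place of the dimension, is an idea of Nevanlinna \cite{nevanlinna1,nevanlinna2}; the next lemma is the version we need. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\mathbf{M}\|_F^2=\sum_{i,j}|\mathbf{M}_{ij}|^2$.

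\begin{lem}\label{lem:approx}
Let $\mathbf{M}$ be an $m\times m$ matrix with $\|\mathbf{M}\|_F^2\leq h$, let $\alpha,\beta$ be vectors, and put $g_n=\alpha^{T}\mathbf{M}^n\beta$. There is a rational function $R(z)=\sum_{n\geq0}\gamma_nz^n$ of degree at most $225h+2$ such that
\begin{equation*}
\sum_{n\geq0}|g_n-\gamma_n|\leq2^{-h}\|\alpha\|\,\|\beta\|.
\end{equation*}
\end{lem}
\begin{IEEEproof}
The $g_n$ are the Taylor coefficients of the rational function $G(z)=\alpha^T(\mathbf{I}-z\mathbf{M})^{-1}\beta$. Let $\mu_1,\ldots,\mu_m$ be the eigenvalues of $\mathbf{M}$. By unitary triangularization, $\sum_j|\mu_j|^2\leq h$. Define
\begin{equation*}
\Pi(z)=\prod_{j}(1-z\mu_j)e^{z\mu_j}=e^{z\operatorname{tr}\mathbf{M}}\det(\mathbf{I}-z\mathbf{M}).
\end{equation*}

We first recall Carleman's inequality \cite{carleman}. Suppose $\Pi(z)\neq0$, and let $\sigma_1\geq\cdots\geq\sigma_m$ be the singular values of $\mathbf{I}-z\mathbf{M}$. Since $\sigma\leq e^{(\sigma^2-1)/2}$,
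\begin{align*}
\sigma_1\cdots\sigma_{m-1}
&\leq\exp\tfrac12\big(\|\mathbf{I}-z\mathbf{M}\|_F^2-m+1\big)\\
&\leq\exp\big(\tfrac12-\operatorname{Re}(z\operatorname{tr}\mathbf{M})+\tfrac12|z|^2h\big).
\end{align*}
The left side equals $|\det(\mathbf{I}-z\mathbf{M})|\,\|(\mathbf{I}-z\mathbf{M})^{-1}\|$, so
\begin{equation}\label{eq:carleman}
|\Pi(z)|\,\|(\mathbf{I}-z\mathbf{M})^{-1}\|\leq e^{(1+|z|^2h)/2}.
\end{equation}

Next we find a circle on which $\Pi$ is not too small. Let $|z|=r\in[2,3]$, and call $\mu_j$ \emph{large} if $|\mu_j|>1/6$. There are at most $36h$ large eigenvalues. For $|w|\leq1/2$ the power series of the logarithm gives $|\ln(1-w)+w|\leq|w|^2$. Hence the factor of $\Pi$ belonging to an eigenvalue that is not large has modulus at least $e^{-9|\mu_j|^2}$. For a large eigenvalue,
\begin{equation*}
|1-z\mu_j|\geq\tfrac16\big|r-|\mu_j|^{-1}\big|,\qquad
|e^{z\mu_j}|\geq e^{-18|\mu_j|^2}.
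\end{equation*}
It follows that
\begin{equation*}
\ln|\Pi(z)|\geq-18h+\sum_{\mu_j\text{ large}}\ln\frac{\big|r-|\mu_j|^{-1}\big|}{6}.
\end{equation*}
For every real $c$ we have $\int_2^3\ln|r-c|\,dr\geq-1-\ln2$, the minimum being at $c=5/2$. Each term of the sum thus has mean at least $-1-\ln12>-3.5$ over $r\in[2,3]$. So we can fix $r\in[2,3]$ such that $|\Pi(z)|\geq e^{-144h}$ on the whole circle $|z|=r$. By \eqref{eq:carleman}, on that circle
\begin{equation}\label{eq:circle}
|G(z)|\leq e^{1/2+148.5h}\|\alpha\|\|\beta\|\leq2^{1+215h}\|\alpha\|\|\beta\|.
\end{equation}

Let $G_1$ be the sum of the principal parts of $G$ at its poles in $|z|<r$. Counted with multiplicity, these poles are among the zeros $1/\mu_j$ of $\det(\mathbf{I}-z\mathbf{M})$ with $|\mu_j|>1/3$. Thus $G_1$ has degree at most $9h$. The function $G-G_1=\sum_n\epsilon_nz^n$ is analytic on $|z|\leq r$. Moreover $G_1$ is analytic on $|z|\geq r$ and vanishes at infinity, so $\oint_{|z|=r}G_1(z)z^{-n-1}dz=0$ for all $n\geq0$. Cauchy's formula and \eqref{eq:circle} now give
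\begin{equation*}
|\epsilon_n|=\left|\frac1{2\pi}\oint_{|z|=r}\frac{G(z)}{z^{n+1}}\,dz\right|\leq2^{1+215h-n}\|\alpha\|\|\beta\|.
\end{equation*}
Take $N=\lceil216h\rceil+2$ and $R=G_1+\sum_{n<N}\epsilon_nz^n$. The degree of $R$ is at most $9h+N-1\leq225h+2$, and
\begin{equation*}
\sum_{n}|g_n-\gamma_n|=\sum_{n\geq N}|\epsilon_n|\leq2^{-h}\|\alpha\|\|\beta\|.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal{J}$ be either $\mathcal{I}$ or the set of symbols that can follow a fixed symbol $i$, and put
\begin{equation*}
g_n=\sum_{j\in\mathcal{J}}a_j(\mathbf{Q}^n\mathbf{1})_j,\qquad n\geq0.
\end{equation*}
Then $g_{n-1}$ is $K_n$ in the first case and $(\mathbf{Q}^n\mathbf{1})_i$ in the second. In both cases, the sequences that start in $\mathcal{J}$ and use allowed transitions have distinct encodings. In the second case this is seen by putting in front of them a fixed producible sequence ending with $i$. Lemma \ref{lem:count} gives $g_0+\cdots+g_{N-1}\leq N\lambda$ for all $N$. In particular $g_{n-1}\leq n\lambda$ and, for $0\leq x<1$,
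\begin{equation}\label{eq:abel}
\sum_{n\geq0}g_nx^n=(1-x)\sum_{N\geq1}x^{N-1}\sum_{n<N}g_n\leq\frac{\lambda}{1-x}.
\end{equation}
It remains to prove $g_n\leq4000S\lambda$. Since $g_n\leq S^{n+1}$, we may assume $S\geq1$ and $n\geq1$.

We now rescale $\mathbf{Q}$. By \eqref{eq:abel}, applied to each row, the vector
\begin{equation*}
v=\sum_{k\geq0}2^{-k}\mathbf{Q}^k\mathbf{1}
\end{equation*}
is finite. It satisfies $v\geq\mathbf{1}$ and $\mathbf{Q}v\leq2v$ componentwise. Define
\begin{equation*}
\beta_j=\sqrt{a_j/v_j},\qquad \mathbf{M}_{jk}=\beta_j\mathbf{Q}_{jk}/\beta_k,
\end{equation*}
and let $\alpha_j=a_j/\beta_j$ for $j\in\mathcal{J}$ and $\alpha_j=0$ otherwise. Then $g_k=\alpha^T\mathbf{M}^k\beta$ for all $k$. Because $\mathbf{Q}_{jk}^2=a_k\mathbf{Q}_{jk}$,
\begin{equation*}
\|\mathbf{M}\|_F^2=\sum_j\frac{a_j}{v_j}\sum_k\mathbf{Q}_{jk}v_k\leq2S.
\end{equation*}
Also $\|\beta\|^2\leq S$, and $\|\alpha\|^2=\sum_{j\in\mathcal{J}}a_jv_j=\sum_k2^{-k}g_k\leq2\lambda$ by \eqref{eq:abel}.

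Lemma \ref{lem:approx} with $h=2S$ gives a rational function $R(z)=\sum_k\gamma_kz^k$ of degree at most $d=452S$ with
\begin{equation*}
\sum_k|g_k-\gamma_k|\leq2^{-2S}\sqrt{2S\lambda}\leq\lambda.
\end{equation*}
By \eqref{eq:abel}, $R$ has no pole in the open unit disc, and $|R(z)|\leq\lambda/(1-|z|)+\lambda$ there. Take $x=n/(n+1)$, so that $x^{-n}\leq e$ and $|R(z)|\leq(n+2)\lambda$ for $|z|=x$. Cauchy's formula for $R'$ and Lemma \ref{lem:spijker} yield
\begin{equation*}
n|\gamma_n|\leq\frac{x^{-n}}{2\pi}\oint_{|z|=x}|R'(z)|\,|dz|\leq e\,d\,(n+2)\lambda.
\end{equation*}
Hence $g_n\leq|\gamma_n|+\lambda\leq(3e\cdot452S+1)\lambda\leq4000S\lambda$. The last assertion follows from $S\leq\lambda$.
\end{IEEEproof}

\subsection{Irreducible and stationary sources}

The source of Section \ref{sec:example} has an absorbing symbol and a restricted start. We show that the order $\lambda^2$ is also reached by irreducible aperiodic sources, and that the order $\lambda^{3/2}$ is reached by stationary ones.

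\begin{thm}\label{thm:ergodic}
In each of the following cases there are an irreducible aperiodic Markov source and a nonsingular code, uniquely decodable for it, with the stated properties.
\begin{enumerate}
\item[(a)] For a prime $B\geq13$ and $2\leq n\leq(B+1)/2$: $l_{\max}\leq12B$ and $K_n\geq nB/2$.
\item[(b)] For an odd prime $q$ and $3\leq n\leq(q+3)/2$: the source is stationary, $l_{\max}\leq144q^2$ and $K_n\geq(n-1)q^2/2$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Consider a length graph with vertices in $[b,\Lambda]$, and let $\nu_n$ be the number of its walks with $n$ vertices. Turn it into a source as in Section \ref{sec:example}, with two changes. The symbols of a vertex $\ell$ are now the words of length $\ell$ without $b$ consecutive zeros. The symbol $\star$ has codeword $10^{2b}1$; it may start a sequence, follow any symbol including itself, and be followed by the symbols of the initial vertices. This source is irreducible and aperiodic.

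Every codeword contains a nonzero digit, so outside the stars no run of zeros is longer than $2b-2$. The decoder can therefore locate the stars. Each nonempty piece left by their removal comes from a walk, which is identified by the length of the piece. Thus the code is uniquely decodable. At each vertex we have discarded a fraction at most $\Lambda2^{-b}$ of the words, whence
\begin{equation}\label{eq:thin}
K_n\geq(1-n\Lambda2^{-b})\,\nu_n.
\end{equation}
If all vertices are initial, then $\mathcal{I}=\mathcal{X}$ and we may give $X_1$ the stationary distribution.

For (a), use the ladder with $p=n-1$, $b=B$ and $\Lambda=12B$. Then $\nu_n=nB$ and $n\Lambda2^{-b}\leq1/2$.

For (b), put $p=n-2$, so that $2\leq2p<q$. We use squares modulo $q$ as in the Sidon sets of Erd\H{o}s and Tur\'an \cite{erdos-turan}, and first take vertices in $\mathbb{Z}^4$. For $0\leq k,j\leq p$ let
\begin{align*}
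z_{k,j}&=j+\min\{j,k\},\\
\Phi_{k,j}&=(z_{k,j},\ kz_{k,j}\bmod q,\ z_{k,j}^2\bmod q,\ 0),
\end{align*}
with residues in $\{0,\ldots,q-1\}$. The $k$-th \emph{chain} is the directed path with vertices $\Phi_{k,j}-\Phi_{k,j-1}$, $j=1,\ldots,p$. There are also $q$ \emph{entries} $(1,0,y,1)$ and $q$ \emph{exits} $(1,x,0,2)$, where $0\leq x,y<q$. Every entry leads to the first vertex of every chain, and the last vertex of every chain leads to every exit. All vertices are initial, and $\nu_n=(p+1)q^2$.

We claim that the sum $(\zeta,\xi,\eta,\tau)$ of a walk determines the walk. The value of $\tau$ tells whether an entry and whether an exit is present. Subtracting their number from $\zeta$ leaves an integer $\delta$. If $\delta=0$, the walk is a single entry or exit and is equal to its sum. Otherwise it contains the vertices $i+1,\ldots,j$ of some chain $k$. With $z=z_{k,i}$ we have $z_{k,j}=z+\delta$, $0\leq z<q$ and $0<\delta<q$. If there is an entry, then $z=0$; if not, $z$ is determined by $\eta\equiv\delta(2z+\delta)\pmod q$. If there is an exit, then $k=z+\delta-p$; if not, $k$ is determined by $\xi\equiv k\delta\pmod q$. Now $k$, $z$ and $\delta$ give $i$ and $j$, and subtracting $\Phi_{k,j}-\Phi_{k,i}$ from the sum reveals the entry and the exit. This proves the claim.

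All sums of walks satisfy $|\xi|,|\eta|<2q$ and $0\leq\tau\leq3$. On such vectors the linear map
\begin{equation*}
(\zeta,\xi,\eta,\tau)\mapsto64q^2\zeta+16q\xi+4\eta+\tau
\end{equation*}
is injective. A vertex has $\zeta\in\{1,2\}$ and $|\xi|,|\eta|<q$, so its image lies in $[48q^2,144q^2]$. We obtain a length graph, and \eqref{eq:thin} with $b=48q^2$ and $\Lambda=144q^2$ proves (b).
\end{IEEEproof}

\subsection{Existence of a code with given lengths}

We turn to the problem raised in \cite[Remark~2]{DL08}. Small examples in \cite{DL05} show that $\rho(\mathbf{Q})\leq1$ does not guarantee the existence of a code. The next theorem shows that, unless $\mathrm{P}=\mathrm{NP}$, the same is true of every necessary condition that can be tested in polynomial time.

\begin{thm}\label{thm:np}
Fix $D\geq2$. Given the allowed transitions of a source with $\mathcal{I}=\mathcal{X}$ and lengths $l_1,\ldots,l_m$ in unary, it is NP-complete to decide whether some code with these lengths is uniquely decodable for the source. The problem remains NP-hard when the source is irreducible and aperiodic, only two lengths $\ell$ and $2\ell$ occur, and $\rho(\mathbf{Q})<1$.
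\end{thm}
\begin{IEEEproof}
A proposed code can be tested in polynomial time (compare the extended Sardinas--Patterson test in \cite{DL05}). Indeed, take the automaton with a start state and one state for each digit of each codeword, whose accepting paths correspond to the producible sequences and spell their encodings. The code fails exactly when the product of this automaton with itself has an accepting path through a pair of different states. Hence the problem is in NP.

For hardness we use the maximum cut problem, which is NP-complete \cite{gjs}: given a simple graph $(V,E)$ and $1\leq k\leq|E|$, is there a set $A\subseteq V$ joined to $V\setminus A$ by at least $k$ edges? Adding polynomially many isolated vertices, we may assume that $|V|=q=D^\ell>8|E|$ and that some vertex $o$ is isolated. Let $F$ be the set of the $2|E|$ ordered pairs $(u,v)$ with $\{u,v\}\in E$.

The source has one \emph{short} symbol, of length $\ell$, for each vertex. It also has $|F|$ \emph{long} symbols, of length $2\ell$, of which $k$ are called \emph{free} and the others \emph{tied}. The allowed transitions are the following:
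\begin{itemize}
\item $u\to v$ for short symbols with $(u,v)\notin F$;
\item both transitions between a free symbol and any short one;
\item both transitions between a tied symbol and $o$.
\end{itemize}
Every symbol, including $o$, can precede and follow $o$. So the source is irreducible and aperiodic.

Suppose that a uniquely decodable code exists. The short symbols use all the $D^\ell$ words of length $\ell$, and we identify these words with $V$. The long codewords are then distinct pairs of vertices. They belong to $F$, since any other pair already encodes a sequence of two short symbols. If free symbols $Y$ and $Z$ had codewords $(u,v)$ and $(v,w)$, the producible sequences $Yw$ and $uZ$ would have the same encoding. Thus no vertex is both the first component of a free codeword and the second component of one. If $A$ is the set of first components, the free codewords give $k$ different edges between $A$ and $V\setminus A$.

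Conversely, let $A$ define a cut with at least $k$ edges. Assign the words of length $\ell$ bijectively to the short symbols. Give the free symbols $k$ different pairs of $F$ in $A\times(V\setminus A)$, and give the remaining pairs of $F$ to the tied symbols. Suppose that two different producible sequences have the same encoding. After deleting a common prefix, we may assume that their first symbols differ. Then one starts with a short symbol $u$, and the other with a long symbol $Y$ whose codeword is $(u,v)\in F$. Since $u\to v$ is forbidden, the first continues with a long symbol $Z$ whose codeword is $(v,w)\in F$. Since long symbols are never adjacent, the second continues with the short symbol $w$. Neither $u$ nor $w$ is isolated, so the transitions $u\to Z$ and $Y\to w$ show that $Z$ and $Y$ are free. This gives both $v\in A$ and $v\notin A$, a contradiction.

Finally we check that $\rho(\mathbf{Q})<1$. Let the positive vector $y$ have entries $1$ at the free symbols, $1/8$ at the tied ones, and $1-3\deg(u)/(4q)$ at a short symbol $u$. The entry of $\mathbf{Q}y$ is $1-3|E|/(2q^2)$ at a free symbol and $1/q$ at a tied one. It is at most
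\begin{equation*}
1-\frac{3|E|}{2q^2}+\frac{k}{q^2}+\frac{|E|}{4q^2}
\end{equation*}
at an isolated vertex, and at most $1-\deg(u)/q+k/q^2$ at any other vertex $u$. Since $k\leq|E|<q/8$, we have $\mathbf{Q}y<y$ in every component, and so $\rho(\mathbf{Q})<1$.
\end{IEEEproof}

\section{Some Further Remarks}
\label{sec:remarks}

\begin{rem}[Theorem \ref{thm:main} strengthens Theorem \ref{thm:DL}]
A matrix with bounded powers has spectral radius at most $1$, but the converse fails. Take $D=2$, two symbols of length $1$ and four of length $2$, let $\mathcal{I}=\mathcal{X}$, and forbid only the transitions from the second group to the first. Then $\rho(\mathbf{Q})=1$ and $K_n=n+1\leq n\,l_{\max}$, while Theorem \ref{thm:main} rules these lengths out. Our comparison with \cite{merhav} concerns uniquely decodable codes only. The information lossless encoders studied there satisfy a weaker requirement, and we make no claim about them.
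\end{rem}

\begin{rem}[Optimality]
The source of Lemma \ref{lem:lower} has fewer than $D^{15B}$ symbols. When $\log_Dm\geq390$, Bertrand's postulate gives a prime $B\geq13$ between $\frac1{30}\log_Dm$ and $\frac1{15}\log_Dm$. For such $m$ and every $n\geq2$, the largest value of $K_n$ over Markov sources with at most $m$ symbols and nonsingular uniquely decodable codes is therefore
\begin{equation*}
\Theta\big(\log_Dm\cdot\min\{n,\log_Dm\}\big),
\end{equation*}
with absolute constants, which we have not tried to optimize. For stationary sources, Theorem \ref{thm:ergodic}(b) gives the same order only for $n$ up to a constant multiple of $\sqrt{\log_Dm}$. The largest value of $\sup_nK_n$ in that class lies between the orders $(\log m)^{3/2}$ and $(\log m)^2$, and we do not know its exact order.
\end{rem}

\begin{rem}[Expected length]
With entropy in base $D$, Jensen's inequality gives $H(X_1,\ldots,X_n)-E[l(X_1\cdots X_n)]\leq\log_DK_n$. Hence a nonsingular code that is uniquely decodable for $X$ satisfies, for all $n$,
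\begin{equation*}
E[l(X_1\cdots X_n)]\geq H(X_1,\ldots,X_n)-\log_D(4000\lambda^2).
\end{equation*}
When the initial distribution is arbitrary, only the constant can be improved. Take the source of Section \ref{sec:example} with $n=p+1=(B+1)/2$. Start at $f_1$ with probability $p/(p+1)$, move from $f_j$ to $f_{j+1}$ with probability $(p-j)/(p-j+1)$, and choose $t_u$ and all words uniformly. All walks with $n$ vertices are then equally likely, and a sequence $x$ of $n$ symbols has probability $D^{-l(x)}/K_n$. The entropy exceeds the expected length by $\log_DK_n\geq\log_D(\lambda^2/900)$.
\end{rem}

\begin{rem}[The limit for a fixed source]
Let the code be uniquely decodable for an irreducible aperiodic source. If $\rho(\mathbf{Q})<1$, then $K_n\to0$. If $\rho(\mathbf{Q})=1$, then $K_n$ converges by the Perron--Frobenius theorem. In this case let $u$ and $y$ be positive left and right eigenvectors with $u^Ty=1$. We claim that
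\begin{equation}\label{eq:limit}
\lim_{n\to\infty}K_n\leq\bar l:=\sum_iu_iy_il_i\leq\lambda.
\end{equation}
The chain with transitions $\mathbf{Q}_{ij}y_j/y_i$ has stationary distribution $(u_iy_i)$ and entropy rate $\bar l$, which gives $\bar l\leq\lambda$. Under this stationary chain, a producible sequence $x$ has probability at least a fixed positive multiple of $D^{-l(x)}$. By the law of large numbers, for each $\varepsilon>0$ the sequences with $l(x)>n(\bar l+\varepsilon)$ contribute $o(1)$ to $K_n$. The other sequences with $n\leq N$ have distinct encodings of length at most $N(\bar l+\varepsilon)$. So $K_1+\cdots+K_N\leq N(\bar l+\varepsilon)+o(N)$, and \eqref{eq:limit} follows. The four-symbol example of \cite{DL08} attains the first inequality, with $K_n=\bar l=3/2$. Thus the large values in Theorem \ref{thm:ergodic} are necessarily transient.
\end{rem}

\begin{rem}[State-dependent codes]
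The first bound of Theorem \ref{thm:main} allows equal codewords. It therefore covers finite state sources in which the initial state is fixed and each state and output letter determine the next state, even when the codeword of a letter depends on the state. One takes as symbols the pairs formed by a state and a letter that it can emit. The quantity $S$ is then the sum, over the states, of their ordinary Kraft sums.
\end{rem}

\end{document}
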